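\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{proced}{Procedure}

\newcommand{\one}{\mathbf{1}}
\newcommand{\pv}{\widehat{pval}_{\epsilon}}

\title{\bfseries A short validity proof for randomization tests of\\ model specification under network interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Experiments on networks are usually analyzed through an exposure mapping, and their conclusions depend on that mapping being right. Tiwari and Basu (2026) test the mapping with a randomization test built on least squares residuals, and their main theorem shows that a corrected version of this test is asymptotically valid. We give a short, elementary proof of that theorem under the same assumptions. One variance calculation yields a fixed set of assignments of probability $1-O(1/N)$. On this set the argument is deterministic: every residual used by the test is close to the true one, and the p-value at one extremal assignment bounds the probability of rejection. The proof covers the test with and without refitting. It also gives an explicit bound on the Type I error at every sample size, with a smaller corrective term.
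\end{abstract}

\section{Introduction}

When experimental units are linked by a network, treating one of them can change the outcomes of others. An exposure mapping makes this interference manageable by summarizing the part of the assignment that matters to each unit \citep{manski,aronow}. The summary is chosen by the analyst and may be wrong \citep{savje}, so one would like to test it. Conditional randomization tests are available for hypotheses about spillovers \citep{athey,basse}, while \citet{gao} show that informative specification tests require restrictions beyond the exposure mappings themselves.

\citet{tb} propose a test based on a residual that does not vary with the assignment when the mapping is correct. This residual is unobserved. They estimate it by ordinary least squares (OLS) and refit the regression at each redrawn assignment, in a scheme resembling that of \citet{fl}. Their main result (Theorem~2 there) states that the test is asymptotically valid for any Lipschitz statistic, once a corrective term allows for the error of the linear working model.

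Their proof, the only one we know of, has three stages. The first establishes consistency of OLS from the large-deviation inequality of \citet{janson} and a bound on a fractional chromatic number. The second relates the p-value to two auxiliary p-values, through convergence in probability for a pair of independent assignments and a passage from joint to conditional probabilities. The third is a separate stochastic analysis of the refitted coefficient, with its own law of large numbers.

Our first contribution is a proof that reduces the first stage to a variance calculation and needs no limit theory for the other two. We fix one set of assignments, on which the sample normal equations are close to the population ones. On this set, refitting is a bounded linear map that leaves the counterfactual OLS residual unchanged, so it is handled by the triangle inequality. Next, among the assignments in the set at which the test rejects, we take the one with the smallest oracle statistic. Its p-value counts all the others, so their total probability is at most the level. Our second contribution follows at no extra cost: a finite-sample bound on the Type I error, with a smaller corrective term.

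The ingredients have precedents. The framework, the test and the theorem are due to \citet{tb}. Bounding a variance by counting dependent pairs is standard under interference \citep{aronow}. The extremal argument is the classical reason why a tail probability is a valid p-value; see \citet{lr}, and \citet{harrison} for a weighted form. Adding a slack that covers the perturbation of both the observed and the reference statistic is the device behind the robust permutation tests of \citet{sk}. \citet{cwz} and \citet{toulis} compare residual-based tests with their oracle versions without a slack, under conditions on the distribution of the oracle statistic. What we add is the deterministic treatment of refitting and the reduction of the whole theorem to one event for a single assignment.

Section~\ref{sec:setup} fixes notation and the null hypothesis. Section~\ref{sec:main} describes the test and states the results, and Section~\ref{sec:conclusion} concludes. The complete proof of the theorem occupies Appendices~\ref{app:one}--\ref{app:three} and uses none of the results cited above.

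\section{Setup}
\label{sec:setup}

\subsection{Notation}

There are $N$ units, joined by a fixed simple undirected graph $G$ with path distance $dist(i,j)$. Each assignment $z\in\{0,1\}^N$ determines a nonrandom vector of potential outcomes $Y(z)\in\mathbb R^N$. The exposure $e_i(z)\in\mathbb R^{k+1}$ of unit $i$ depends only on the treatments of units within distance $k$ of $i$, where $k$ is fixed. The observed assignment is $Z_{obs}$, and $Z$ is an independent draw from the same design.

Let $\phi:\mathbb R^{k+1}\to\mathbb R^d$ be a continuous basis function. We write $\Phi(z)$ for the $N\times d$ matrix with rows $\phi(e_i(z))^\top$, and $X(z)=[\one,\Phi(z)]$ for the design matrix, whose rows are $x_i(z)^\top$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|v\|_N=\|v\|/\sqrt N$ for $v\in\mathbb R^N$. The constants in the assumptions below do not depend on $N$.

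\subsection{Correct specification as a null hypothesis}

We number the assumptions as in \citet{tb}.

\begin{assumption}\label{a:design}
(Bernoulli design) The treatments $Z_1,\dots,Z_N$ are independent Bernoulli$(p)$ variables, with $0<p<1$.
\end{assumption}

Let $\tilde Y(z)=Y(z)-Y(0)$ be the outcome net of its baseline, and put $\mu_i(z)=E[\tilde Y_i(Z)\mid e_i(Z)=e_i(z)]$. The modified residual is $\tilde R(z)=Y(z)-\mu(z)$.

\begin{hypothesis}
(Correctly specified exposure mapping) $\mathcal H_0$: $\tilde R(z)=\tilde R(z')$ for all $z,z'\in\{0,1\}^N$.
\end{hypothesis}

Under $\mathcal H_0$ we denote the common value of $\tilde R(z)$ by $c$, so that $Y(z)=c+\mu(z)$. In particular, $Y_i(z)$ is then a function of $e_i(z)$.

\section{Main result}
\label{sec:main}

\subsection{The estimated residual test: Procedure and assumptions}

Let $T(z,v)$ be a real-valued statistic of an assignment and a residual vector. If $c$ were known, one could run Fisher's randomization test with the oracle statistic $T(z,c)$. To estimate $c$, let $\hat\beta(z)\in\mathbb R^d$ be the slope in the OLS regression of $Y(z)$ on $X(z)$, and set
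\[
\hat r(z)=Y(z)-\Phi(z)\hat\beta(z).
\]
The intercept is fitted but not subtracted. When a least squares solution is not unique, any fixed rule may be used to choose one. Note that $\hat r(z)$ is defined for every $z$, although only $\hat r(Z_{obs})$ is observed.

\begin{proced}\label{proc}
Let $w$ be the observed assignment. Fix $C'>0$, $s\ge0$ and $\epsilon>0$.
\begin{enumerate}
\item Compute $\hat\beta(w)$ and $\hat r(w)$.
\item For a redrawn assignment $z$, form a reference residual $\hat r(z\mid w)$ in one of two ways.
\begin{enumerate}
\item \emph{Plug-in version.} Take $\hat r(z\mid w)=\hat r(w)$.
\item \emph{Refitted version.} Impute $\hat Y=\hat r(w)+\Phi(z)\hat\beta(w)$, let $b$ be the OLS slope of $\hat Y$ on $X(z)$, and take $\hat r(z\mid w)=\hat Y-\Phi(z)b$.
\end{enumerate}
\item Report
\begin{equation}\label{eq:pval}
\pv(w)=P_Z\Big(T\big(Z,\hat r(Z\mid w)\big)\ \ge\ T\big(w,\hat r(w)\big)-C's-\epsilon\Big).
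\end{equation}
\end{enumerate}
\end{proced}

The plug-in p-value is the one displayed in Theorem~2 of \citet{tb}. The refitted one corresponds to their Procedure~3 and is the one treated in their Appendix~A.5. We prove the theorem for both.

\begin{assumption}\label{a:bounded}
(Boundedness) $|Y_i(z)|\le B$ for all $i$ and $z$, and the exposures $e_i(z)$ are bounded uniformly in $i$, $z$ and $N$.
\end{assumption}

\begin{assumption}\label{a:degree}
(Bounded degree) Every unit has at most $\kappa$ neighbors.
\end{assumption}

\citet{tb} phrase the condition on the exposures as local boundedness, uniformly in $N$. This amounts to the same thing, because an exposure is evaluated only at binary patterns of bounded length. As in their proofs, continuity of $\phi$ gives a constant $B'\ge1$ with $\|x_i(z)\|\le B'$ for all $i$, $z$ and $N$. By Assumption~\ref{a:degree}, at most $D=1+\kappa+\dots+\kappa^{2k}$ units lie within distance $2k$ of any unit.

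\begin{assumption}\label{a:pd}
(Nondegenerate regressors) The matrix $\Sigma=E[X(Z)^\top X(Z)]/N$ satisfies $\Sigma\succeq\lambda I$ for some $\lambda>0$.
\end{assumption}

Because of the intercept, $\lambda\le\Sigma_{11}=1$. Let $\bar\beta_0\in\mathbb R^{d+1}$ be the minimizer of $E\|Y(Z)-X(Z)\bar\beta\|_N^2$, and let $\beta_0\in\mathbb R^d$ be its slope part.

\begin{assumption}\label{a:disc}
(Bounded discrepancy) $\|\mu(z)-\Phi(z)\beta_0\|_N\le s$ for all $z$.
\end{assumption}

\subsection{The estimated residual test: Validity}

Let $u(z)=Y(z)-X(z)\bar\beta_0$. We collect the sample normal equations in one matrix,
\[
M(z)=\frac1N\,X(z)^\top\big[X(z),\,u(z)\big].
\]
The population normal equations say that $E\,M(Z)=[\Sigma,0]$. For $\eta>0$, define the nonrandom set of assignments
\[
S_\eta=\big\{z:\ \|M(z)-[\Sigma,0]\|_F\le\eta\big\}.
\]
The first lemma is the only probabilistic estimate we need.

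\begin{lemma}\label{lem:var}
Under $\mathcal H_0$ and Assumptions~\ref{a:design}--\ref{a:pd},
\[
P(Z\notin S_\eta)\le\frac{D\,B'^2(B'^2+B^2)}{N\eta^2}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

The second lemma is deterministic. It says that on $S_\eta$ all the residuals used by the test are close to $c$.

\begin{lemma}\label{lem:det}
Suppose that $\mathcal H_0$ and Assumptions~\ref{a:design}--\ref{a:disc} hold. Let $0<\eta\le\lambda/2$ and $\rho=s+2B'\eta/\lambda$. Then for all $z,w\in S_\eta$,
\[
\|\hat r(z)-c\|_N\le\rho
\qquad\text{and}\qquad
\|\hat r(z\mid w)-c\|_N\le(1+2K)\rho,
\]
where $K=0$ in the plug-in version and $K=\sqrt{2/\lambda}$ in the refitted version.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

\begin{theorem}\label{thm}
Suppose that $\mathcal H_0$ and Assumptions~\ref{a:design}--\ref{a:disc} hold. Suppose that every $T(z,\cdot)$ is Lipschitz with constant $C/\sqrt N$, where $C>0$ does not depend on $N$, or merely that
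\begin{equation}\label{eq:lip}
|T(z,v)-T(z,c)|\le C\|v-c\|_N\qquad\text{for all }z\text{ and }v.
\end{equation}
Run either version of Procedure~\ref{proc} with $C'=2C(1+K)$, where $K$ is as in Lemma~\ref{lem:det}. Then for all $N$, $\alpha\in(0,1)$ and $\epsilon>0$,
\begin{equation}\label{eq:finite}
P\big(\pv(Z_{obs})\le\alpha\big)\ \le\ \alpha+\frac{4D\,B'^2(B'^2+B^2)}{\lambda^2N}\,\max\Big\{1,\frac{C'B'}{\epsilon}\Big\}^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:limit}
\lim_{\epsilon\to0}\,\limsup_{N\to\infty}\,P\big(\pv(Z_{obs})\le\alpha\big)\le\alpha .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:three}.
\end{proof}

\begin{remark}
Equation~\eqref{eq:limit} is Theorem~2 of \citet{tb}, whose proof gives $C'=2C(1+2B'^2/\lambda)$. Our constants $2C$ and $2C(1+\sqrt{2/\lambda})$ are smaller, since $\lambda\le1\le B'$. Increasing $C'$ can only increase the p-value, so the theorem holds with their constant too. By \eqref{eq:finite}, the test also has asymptotic level $\alpha$ along any sequence $\epsilon=\epsilon_N$ with $\sqrt N\epsilon_N\to\infty$.
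\end{remark}

\subsection{Test statistic}

The statistic recommended by \citet{tb} is a correlation, and is Lipschitz only away from constant residual vectors. We check that Theorem~\ref{thm} covers it under the condition of their Proposition~1. Let $v^\circ$ denote $v$ with its mean subtracted, let $G^{(m)}$ be the indicator matrix of pairs at distance $m$, and define
\[
T^{(m)}(z,v)=\frac{z^\top G^{(m)}v^\circ}{\|z\|\,\|v^\circ\|},
\]
with value zero when the denominator vanishes.

\begin{proposition}\label{prop}
Suppose that $\mathcal H_0$ and Assumptions~\ref{a:design}--\ref{a:disc} hold, and that $\|\hat r(w)^\circ\|_N^2\ge c_0>s^2$ for some assignment $w$. Then $T^{(m)}$ satisfies \eqref{eq:lip} with $C=2\kappa^m/(\sqrt{c_0}-s)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:four}.
\end{proof}

Their condition is the case $w=Z_{obs}$ and $c_0>4s^2$.

\section{Conclusion}
\label{sec:conclusion}

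The validity of the estimated residual test rests on a single probabilistic fact: the sample normal equations are usually close to their mean. Independence of the treatments and the dependence structure of the network are used only in Lemma~\ref{lem:var}. The proof therefore carries over to any other design for which $E\|M(Z)-E\,M(Z)\|_F^2\to0$ and the remaining assumptions hold. Like the original theorem, our result concerns the corrected test. It does not address power, or the uncorrected test with $\epsilon=0$.

\newpage
\appendix
\begin{center}{\Large\bfseries Appendix}\end{center}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:var}}
\label{app:one}

Write $M(Z)=N^{-1}\sum_iM_i$, where $M_i=x_i(Z)\,[x_i(Z)^\top,u_i(Z)]$, and let $W_i=M_i-E\,M_i$. Under $\mathcal H_0$ the matrix $M_i$ is a function of $e_i(Z)$. If $dist(i,j)>2k$, then $W_i$ and $W_j$ depend on disjoint sets of treatments and are independent. Applying $2\langle W_i,W_j\rangle_F\le\|W_i\|_F^2+\|W_j\|_F^2$ to the remaining pairs gives
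\[
E\|M(Z)-[\Sigma,0]\|_F^2
=\frac1{N^2}\sum_{dist(i,j)\le2k}E\langle W_i,W_j\rangle_F
\le\frac D{N^2}\sum_iE\|W_i\|_F^2 .
\]
Now $E\|W_i\|_F^2\le E\|M_i\|_F^2\le B'^2\big(B'^2+E\,u_i(Z)^2\big)$. Moreover $E\|u(Z)\|_N^2\le E\|Y(Z)\|_N^2\le B^2$, because $\bar\beta_0$ fits at least as well as the zero vector. The right side is therefore at most $DB'^2(B'^2+B^2)/N$, and Chebyshev's inequality finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:det}}
\label{app:two}

Fix $z\in S_\eta$, and write $X,\Phi,Y,u$ for their values at $z$. The Frobenius norm dominates the operator norm, so
\begin{equation}\label{eq:good}
X^\top X/N\succeq(\lambda/2)I
\qquad\text{and}\qquad
\|X^\top u/N\|\le\eta .
\end{equation}
The OLS coefficient of $Y$ is $\bar\beta_0+(X^\top X)^{-1}X^\top u$, whence $\|\hat\beta(z)-\beta_0\|\le2\eta/\lambda$. Since $Y-c=\mu(z)$ and the rows of $\Phi$ have norm at most $B'$,
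\[
\|\hat r(z)-c\|_N\le\|\mu(z)-\Phi\beta_0\|_N+\|\Phi(\hat\beta(z)-\beta_0)\|_N\le s+2B'\eta/\lambda=\rho .
\]
This is the first bound. Applied at $w$, it is also the second bound in the plug-in version.

For the refitted version, define $Av=v-\Phi b$, where $(a,b)$ is the OLS coefficient of $v$ on $X$. The map $A$ is linear, and $A\Phi=0$. Split $v=f+h$ into the fit $f=a\one+\Phi b$ and a remainder $h$ orthogonal to the columns of $X$. Then $Av=a\one+h$, and $a^2\le K^2\|f\|_N^2$ by \eqref{eq:good}. As $K\ge1$,
\[
\|Av\|_N^2=a^2+\|h\|_N^2\le K^2\big(\|f\|_N^2+\|h\|_N^2\big)=K^2\|v\|_N^2 .
\]
Because $A\Phi=0$, we have $\hat r(z\mid w)=A\hat Y=A\hat r(w)$ and $\hat r(z)=AY=A\hat r(z)$. The first bound, at $z$ and at $w$, now gives
\[
\|\hat r(z\mid w)-c\|_N\le\big\|A\big(\hat r(w)-\hat r(z)\big)\big\|_N+\|\hat r(z)-c\|_N\le2K\rho+\rho ,
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm}}
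\label{app:three}

Take $\eta=\frac\lambda2\min\{1,\epsilon/(C'B')\}$, so that $C'\rho\le C's+\epsilon$. Suppose that $z,w\in S_\eta$ and $T(z,c)\ge T(w,c)$. By \eqref{eq:lip} and Lemma~\ref{lem:det},
\begin{equation}\label{eq:key}
\begin{aligned}
T\big(z,\hat r(z\mid w)\big)-T\big(w,\hat r(w)\big)
&\ge T(z,c)-T(w,c)-C(1+2K)\rho-C\rho\\
&\ge-C'\rho\ \ge\ -C's-\epsilon .
\end{aligned}
\end{equation}
In other words, $z$ is counted in the p-value \eqref{eq:pval} computed at $w$.

Let $\mathcal R=\{w\in S_\eta:\pv(w)\le\alpha\}$. If this finite set is nonempty, choose $w^*\in\mathcal R$ minimizing $T(\cdot,c)$. By \eqref{eq:key}, every $z\in\mathcal R$ is counted in the p-value at $w^*$, so
\[
P(Z\in\mathcal R)\le\pv(w^*)\le\alpha .
\]
If $\mathcal R$ is empty, $P(Z\in\mathcal R)\le\alpha$ holds trivially. Since $Z_{obs}$ has the law of $Z$,
\[
P\big(\pv(Z_{obs})\le\alpha\big)\le\alpha+P(Z\notin S_\eta),
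\]
and Lemma~\ref{lem:var} gives \eqref{eq:finite}. The limit superior in \eqref{eq:limit} is thus at most $\alpha$ for every $\epsilon>0$. It is monotone in $\epsilon$, so the outer limit exists and \eqref{eq:limit} follows. \qed

\subsection{Proof of Proposition~\ref{prop}}
\label{app:four}

The slope $\hat\beta(w)$ minimizes $\|(Y(w)-\Phi(w)\beta)^\circ\|_N$ over $\beta$, and centering does not increase norms. Hence
\[
\sqrt{c_0}\le\|\hat r(w)^\circ\|_N\le\|(Y(w)-\Phi(w)\beta_0)^\circ\|_N\le\|c^\circ\|_N+s .
\]
The rest is the usual estimate for normalized vectors, as in \citet{tb}. Let $n(v)=v^\circ/\|v^\circ\|$, with $n(v)=0$ if $v^\circ=0$. The identity
\[
\|c^\circ\|\,\big(n(v)-n(c)\big)=(v^\circ-c^\circ)+\big(\|c^\circ\|-\|v^\circ\|\big)\,n(v)
\]
gives $\|n(v)-n(c)\|\le2\|v-c\|_N/\|c^\circ\|_N$. The matrix $G^{(m)}$ is symmetric and nonnegative with row sums at most $\kappa^m$, so its operator norm is at most $\kappa^m$. Therefore
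\[
|T^{(m)}(z,v)-T^{(m)}(z,c)|\le\kappa^m\|n(v)-n(c)\|\le\frac{2\kappa^m}{\sqrt{c_0}-s}\,\|v-c\|_N ,
\]
which is \eqref{eq:lip}. \qed

\section{Additional results}

\subsection{Finitely many redraws}

In practice \eqref{eq:pval} is estimated from independent redraws $Z^{(1)},\dots,Z^{(L)}$. The bound \eqref{eq:finite} holds for every $L$, provided the observed assignment $Z^{(0)}=Z_{obs}$ is included in the count. To see this, define for $0\le j\le L$
\[
p_j=\frac1{L+1}\Big(1+\#\Big\{l\ne j:\ T\big(Z^{(l)},\hat r(Z^{(l)}\mid Z^{(j)})\big)\ge T\big(Z^{(j)},\hat r(Z^{(j)})\big)-C's-\epsilon\Big\}\Big),
\]
so that $p_0$ is the reported p-value. With $\eta$ as in Appendix~\ref{app:three}, let $J=\{j:Z^{(j)}\in S_\eta,\ p_j\le\alpha\}$. If $J$ is nonempty and $j^*\in J$ minimizes $T(Z^{(j)},c)$, then \eqref{eq:key} gives $|J|\le(L+1)p_{j^*}\le(L+1)\alpha$. By exchangeability, $P(0\in J)=E|J|/(L+1)\le\alpha$. Hence $P(p_0\le\alpha)\le\alpha+P(Z\notin S_\eta)$, and Lemma~\ref{lem:var} applies as before.

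\end{document}
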